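# Approximate Fixed Points of Nearly Nonexpansive Mappings and the Asymptotic Geometry of Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ map a convex set of diameter at most $1$ in a real Banach space $X$ into itself and satisfy $\|Tx-Ty\|\le\|x-y\|+a$, where $0<a<1$. Put $N=\lceil\log_2(1/a)\rceil$. We prove that $\inf_x\|x-Tx\|\le(2+6t_N(X))a$, where $t_N(X)$ measures sums of $N$ vectors taken from successively chosen subspaces of finite codimension. For infinite-dimensional $q$-uniformly smooth spaces we prove a lower bound in terms of spreading models. For $1<p<\infty$, the worst case therefore has order $aN^{1/p}$ in $\ell_p$ and $aN^{1/\min\{p,2\}}$ in $L_p[0,1]$. In $c_0$, under any equivalent norm, it has order $a$. We also show that, in both $\ell_p$ and $L_p[0,1]$, the best order that Mann-type schemes can guarantee in a number of steps depending only on $a$ and $p$ is $aN^{1/\min\{p,2\}}$.

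## 1. Introduction

Let $C$ be a nonempty convex subset of a real Banach space $X$, and let $a\ge0$. A mapping $T:C\to C$ is said to be

(1) *$a$-nonexpansive* if
$$\|Tx-Ty\|\le\|x-y\|+a\quad\forall x,y\in C,\tag{1.1}$$

(2) *$a$-roughly $k$-contractive* [1], where $0\le k<1$, if
$$\|Tx-Ty\|\le k\|x-y\|+a\quad\forall x,y\in C,\tag{1.2}$$

(3) *nearly nonexpansive* [2] if $T^n$ is $a_n$-nonexpansive for every $n$, with $a_n\to0$.

Similarly, $\{T_n\}$ is a *sequence of nearly nonexpansive mappings* [3] if $T_n$ is $a_n$-nonexpansive and $a_n\to0$. None of these mappings need be continuous.

In 2012, Sahu, Kang, and Sagar [4] studied such sequences in Hilbert space through the scheme
$$x_{n+1}=P_C\left[\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)T_nx_n\right].\tag{1.3}$$
Their convergence theorem assumes, among other conditions, that $a_n/\alpha_n\to0$. This quotient appears because the $n$th step is $a_n$-roughly $(1-c\alpha_n)$-contractive for some $c>0$, and repeated use of (1.2) accumulates the error $a/(1-k)$.

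This raises a question which comes before the choice of any scheme. How nearly can the equation $x=Tx$ be solved under (1.1), and which property of the space decides the answer? For $0<a<1$, define
$$\Delta_X(a)=\sup_{C,T}\ \inf_{x\in C}\|x-Tx\|,\tag{1.4}$$
where $C\subset X$ is nonempty, closed, and convex, $\operatorname{diam}C\le1$, and $T:C\to C$ is $a$-nonexpansive.

The study of minimal displacement was begun by Goebel [5] for Lipschitzian mappings, and was continued by Lin and Sternfeld [6] and, for Hölder mappings, by Kirk [7]. For discontinuous mappings of compact convex sets, Klee [8] showed that the minimal displacement is controlled by the size of the discontinuities. Phu [1] obtained the following result.

**Theorem 1.1** (see [1]). *Let $C$ be a nonempty closed convex subset of a finite-dimensional normed space $X$, and let $T:C\to C$ be $a$-roughly $k$-contractive, with $a>0$ and $0<k<1$. Then $\inf_{x\in C}\|x-Tx\|\le\frac12J_s(X)a$, where $J_s(X)\le2$ is the self-Jung constant of $X$.*

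Without compactness, the usual device is to iterate $\lambda u+(1-\lambda)T$. It gives the residual $\lambda+a/\lambda$, and hence $\Delta_X(a)\le2\sqrt a$ in every space. More recently, Diakonikolas [9] and Bravo, Cominetti, and Lee [10] analyzed anchored schemes for mildly expansive and Lipschitzian mappings.

In this paper, we bound $\Delta_X$ by two quantities from the asymptotic theory of Banach spaces, $t_n(X)$ and $s_n(X)$, defined in Section 2. With $N=\lceil\log_2(1/a)\rceil$, we prove that
$$c\,a\,s_N(X)\le\Delta_X(a)\le\big(2+6t_N(X)\big)a.\tag{1.5}$$
The upper bound holds in every Banach space. The lower bound holds when $X$ is infinite-dimensional and $q$-uniformly smooth. Although (1.1) depends on the exact norm, both $s_n$ and $t_n$ are isomorphic invariants up to constant factors. For $1<p<\infty$, the resulting orders are as follows.

| Space | Order of $\Delta_X(a)$ | Best order for Mann-type schemes (Corollary 5.2) |
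|---|---|---|
| $\ell_p$ | $aN^{1/p}$ | $aN^{1/\min\{p,2\}}$ |
| $L_p[0,1]$ | $aN^{1/\min\{p,2\}}$ | $aN^{1/\min\{p,2\}}$ |

In $c_0$ there is no logarithmic loss at all, under any equivalent norm. We do not determine the exact order in spaces where $s_n$ and $t_n$ are not comparable, or in $\ell_1$.

Several ingredients come from earlier work. The game that defines $t_n$ belongs to the theory of Maurey, Milman, and Tomczak-Jaegermann [11]; its relation to asymptotic smoothness and the Szlenk index is described in [12]. The use of Brouwer's theorem to reach a subspace of finite codimension is in the spirit of the Gorelik principle (see [13]). Anchors with geometrically increasing weights appear in the recursive regularization of Allen-Zhu [14]. The last step of Theorem 4.2 is a version of the martingale estimate for uniformly smooth spaces [15].

## 2. Preliminaries

We write $B_Y$ for the closed unit ball of $Y$ and $\operatorname{cof}(X)$ for the family of closed subspaces of finite codimension in $X$. A *polytope* is the convex hull of a nonempty finite set. The notation $A\asymp B$ means that $A/B$ lies between positive constants independent of $a$.

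Define functions $V_n$ on $X$ and numbers $t_n(X)$ by
$$V_0(w)=\|w\|,\qquad V_{n+1}(w)=\inf_{Y\in\operatorname{cof}(X)}\ \sup_{h\in B_Y}V_n(w+h),\qquad t_n(X)=V_n(0).\tag{2.1}$$
Thus $t_n(X)$ is the value of a game of $n$ rounds. In each round one player names $Y$, and the other answers with $h\in B_Y$, trying to make the sum of the answers large.

Each $V_n$ is $1$-Lipschitzian, and $t_n\le t_{n+1}$ and $t_n\le n$. If $\dim X<\infty$, then $t_n=0$. Passing to an equivalent norm changes $t_n$ by at most a factor independent of $n$.

For $1<q\le2$, the space $X$ is *$q$-uniformly smooth* with constant $K\ge1$ if
$$\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+K\|y\|^q\quad\forall x,y\in X.\tag{2.2}$$
This is equivalent to having a modulus of smoothness of power type $q$. The spaces $\ell_p$ and $L_p$, $1<p<\infty$, satisfy it with $q=\min\{p,2\}$ (see [16]). If $\varphi$ is a norming functional of $x$, convexity gives $\|x-y\|^q\ge\|x\|^q-q\|x\|^{q-1}\varphi(y)$. Hence (2.2) implies
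$$\|x+y\|^q\le\|x\|^q+q\|x\|^{q-1}\varphi(y)+K\|y\|^q.\tag{2.3}$$

**Lemma 2.1.** *We have $t_n(\ell_p)\le n^{1/p}$ for $1\le p<\infty$ and $t_n(c_0)\le1$. If $X$ satisfies (2.2), then $t_n(X)\le(Kn)^{1/q}$.*

*Proof.* In the sequence spaces, take for $Y$ the vectors supported beyond a large index. Induction gives $V_n(w)^p\le\|w\|^p+n$ in $\ell_p$ and $V_n(w)\le\max\{\|w\|,1\}$ in $c_0$. Under (2.2), take $Y=\ker\varphi$, where $\varphi$ norms $w$. Then (2.3) gives $V_n(w)^q\le\|w\|^q+Kn$. □

**Lemma 2.2.** *Let $W\subset X$ be compact, $n\ge1$, and $\eta>0$. There is $Y\in\operatorname{cof}(X)$ such that*
$$V_{n-1}(w+h)\le V_n(w)+3\eta\tag{2.4}$$
*whenever $w\in W$, $\|h\|\le1$, and $\operatorname{dist}(h,Y)<\eta$. Any smaller member of $\operatorname{cof}(X)$ has the same property.*

*Proof.* For each point of a finite $\eta/4$-net of $W$, choose a subspace that attains the infimum in (2.1) to within $\eta/2$. Let $Y$ be their intersection. Then $V_{n-1}(w+h)\le V_n(w)+\eta$ for all $w\in W$ and $h\in B_Y$. If $\|h\|\le1$, $h'\in Y$, and $\|h-h'\|<\eta$, then $h'/(1+\eta)$ belongs to $B_Y$ and is within $2\eta$ of $h$. This gives (2.4). □

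In the next two lemmas, $C$ is nonempty, bounded, and convex, and $\eta>0$. A *multimap* $G$ assigns a nonempty set $G(u)\subset C$ to each $u\in C$. We say that $G$ has *defect* $e$ if
$$\|y-y'\|\le\|u-u'\|+e\quad\forall u,u'\in C,\ y\in G(u),\ y'\in G(u').$$
Put
$$G^\eta(u)=\operatorname{conv}\bigcup\{G(v):v\in C,\ \|v-u\|\le\eta\}.$$
If $G$ has defect $e$, convexity of the norm shows that $G^\eta$ has defect $e+2\eta$, and that
$$\|y-z\|\le e+\eta\quad\forall y\in G(u),\ z\in G^\eta(u).\tag{2.5}$$

**Lemma 2.3.** *If $G$ has defect $e$, there is a multimap $H$ with defect $2e+3\eta$ such that*
$$G\Big(\frac{u+z}2\Big)\subset H(u)\quad\forall u\in C,\ z\in H^\eta(u).\tag{2.6}$$

*Proof.* Set $H_0(u)=C$ and
$$H_{n+1}(u)=\bigcup\Big\{G\Big(\frac{u+z}2\Big):z\in H_n^\eta(u)\Big\}.$$
These sets are nonempty, and $H_{n+1}(u)\subset H_n(u)$ by induction. So every $H_n$ satisfies (2.6).

Suppose that $H_n$ has defect $c_n$; we may take $c_0=\operatorname{diam}C$. Points $y\in H_{n+1}(u)$ and $y'\in H_{n+1}(u')$ then satisfy
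$$\|y-y'\|\le\tfrac12\|u-u'\|+\tfrac12\big(\|u-u'\|+c_n+2\eta\big)+e.$$
We may therefore take $c_{n+1}=c_n/2+\eta+e$. Since $c_n\to2e+2\eta$, the multimap $H=H_n$ works for large $n$. □

**Lemma 2.4.** *Let $G$ be a multimap, $U\subset C$ a nonempty compact set, and $Y\in\operatorname{cof}(X)$. There are a polytope $P\subset C$ and a continuous mapping $\pi:U\times C\to P$ such that*

(a) *$\pi(u,y)\in G^\eta(u)$ for all $(u,y)\in U\times C$;*

(b) *$\operatorname{dist}(\pi(u,y)-y,Y)<\eta$ whenever $u\in U$ and $y\in G(u)$.*

*Proof.* Write $|x|=\operatorname{dist}(x,Y)$. Since $X/Y$ is finite-dimensional, $C$ is totally bounded for this seminorm. Hence there are $v_i\in U$ and $y_i\in G(v_i)$, $1\le i\le m$, with the following property: for each $u\in U$ and $y\in G(u)$, some $i$ satisfies $\|u-v_i\|<\eta/2$ and $|y-y_i|<\eta/4$. For $\sigma>0$, put
$$\omega_i(u,y)=(\eta-\|u-v_i\|)_+\big[(\eta/2-|y-y_i|)_++\sigma\big],\qquad\pi(u,y)=\frac{\sum_i\omega_i(u,y)y_i}{\sum_i\omega_i(u,y)}.$$
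The denominator is positive on $U\times C$ because each $G(u)$ is nonempty. Thus $\pi$ is continuous, takes values in $P=\operatorname{conv}\{y_i\}$, and satisfies (a).

If $y\in G(u)$, the denominator is at least $\eta^2/8$, while the indices with $|y-y_i|\ge\eta/2$ have total weight at most $m\eta\sigma$. Therefore
$$|\pi(u,y)-y|\le\eta/2+8m\sigma\eta^{-1}\operatorname{diam}C,$$
which gives (b) for small $\sigma$. □

We also use two known results. Below, $\{e_n\}$ denotes the unit vector basis.

**Lemma 2.5** (see [17, 18]). *Every normalized weakly null sequence has a subsequence $\{u_n\}$ such that*
$$\Big\|\sum_{i=1}^mc_ie_i\Big\|_E=\lim_{\substack{n_1<\dots<n_m\\ n_1\to\infty}}\Big\|\sum_{i=1}^mc_iu_{n_i}\Big\|$$
*exists for all $m$ and all real $c_i$. This defines a norm on the finitely supported sequences. It is unchanged by increasing relabelings of the coordinates and does not increase when coordinates are deleted.*

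The norm $\|\cdot\|_E$ is called a *spreading model* of $X$. It extends to $\ell_1$, where $\|c\|_\infty\le\|c\|_E\le\|c\|_1$. By the deletion property, $\|c\|_E\le2\|c'\|_E$ whenever $|c_n|\le|c'_n|$ for all $n$. For an infinite-dimensional reflexive space, put
$$s_n(X)=\sup_E\|e_1+\dots+e_n\|_E,$$
where $E$ runs over the spreading models of normalized weakly null sequences in $X$.

**Lemma 2.6** (see [6]). *If a convex subset $\Omega$ of a normed space is not totally bounded, there is a Lipschitzian mapping $\Phi:\Omega\to\Omega$ with $\inf_{f\in\Omega}\|\Phi f-f\|>0$.*

## 3. Main Results

**Theorem 3.1.** *Let $C$ be a nonempty bounded convex subset of a real Banach space $X$, and let $T:C\to C$ be $a$-nonexpansive, with $a>0$. If $N\ge1$ is an integer and $\operatorname{diam}C\le2^Na$, then*
$$\inf_{x\in C}\|x-Tx\|\le\big(2+6t_N(X)\big)a.\tag{3.1}$$

*Proof.* By scaling, assume that $a=1$. Fix $\eta>0$ and put $b=1+5\eta$. We shall write the residual at a suitable point as a sum of $N$ bounded vectors. Those of even index and those of odd index will form two plays of the game (2.1).

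*Step 1 (a chain of multimaps).* Regard $T$ as a multimap, and let $G_0=T^\eta$. It has defect $d_0=1+2\eta$. Repeated use of Lemma 2.3 gives multimaps $G_1,\dots,G_N$ with defects
$$d_k=2d_{k-1}+3\eta=2^kb-3\eta,$$
such that
$$G_{k-1}\Big(\frac{u+z}2\Big)\subset G_k(u)\quad\forall u\in C,\ z\in G_k^\eta(u).\tag{3.2}$$

*Step 2 (subspaces and polytopes).* For $z_0,\dots,z_N\in C$, write
$$h_j=\frac{2^{1-j}(z_{j-1}-z_j)}{3b}\quad(1\le j\le N),\qquad w_k=\sum_{\substack{k<j\le N\\ j\equiv k\ (\mathrm{mod}\ 2)}}h_j\quad(-1\le k\le N).\tag{3.3}$$
The point of separating the parities is that $w_k$ depends only on $z_{k+1},\dots,z_N$.

Fix $u_N\in C$, and put $U_N=\{u_N\}$ and $Y_{N+1}=X$. For $k=N,N-1,\dots,1$ in turn, make the following choices.

(i) Let $W_k$ be the compact set of values of $w_k$ as $z_j$ ranges over the polytopes $P_j$, $j>k$, already chosen. Choose $Y_k\subset Y_{k+1}$ by Lemma 2.2, with $W=W_k$ and $n=\lceil k/2\rceil$.

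(ii) Apply Lemma 2.4 to $G_k$, $U_k$, and $Y_k$, obtaining $\pi_k:U_k\times C\to P_k$.

(iii) Put $U_{k-1}=\frac12(U_k+P_k)$, a compact subset of $C$.

Finally, apply Lemma 2.4 to $T$, $U_0$, and $Y=X$. This gives a polytope $P_0$ and a continuous mapping $\pi_0:U_0\times C\to P_0$ with $\pi_0(u,y)\in G_0(u)$.

*Step 3 (a fixed point).* Given $y\in P_0$, define
$$z_k=\pi_k(u_k,y),\qquad u_{k-1}=\frac{u_k+z_k}2\qquad(k=N,\dots,1).$$
Then $u_k\in U_k$, and all these points depend continuously on $y$. By Brouwer's theorem, the mapping $y\mapsto\pi_0(u_0,y)$ has a fixed point in $P_0$. From now on, let $y$ be this point, and put $x=u_0$ and $z_0=y$.

By Lemma 2.4(a), $z_k\in G_k^\eta(u_k)$ for $1\le k\le N$. Hence (3.2) gives
$$y\in G_0(u_0)\subset G_1(u_1)\subset\dots\subset G_N(u_N).$$
Now (2.5) and Lemma 2.4(b) apply at every level, and
$$\|y-z_k\|\le2^kb,\qquad\operatorname{dist}(y-z_k,Y_k)<\eta\qquad(1\le k\le N).$$
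Since $z_0=y$ and $Y_{k-1}\subset Y_k$ for $k\ge2$, it follows that
$$\|h_k\|\le1,\qquad\operatorname{dist}(h_k,Y_k)<\eta\qquad(1\le k\le N).\tag{3.4}$$
Also $y\in T^\eta(x)$, so $\|y-Tx\|\le1+\eta$.

*Step 4 (the residual).* We have $w_k\in W_k$ and $w_{k-2}=w_k+h_k$. By (3.4) and the choice of $Y_k$,
$$V_{\lceil k/2\rceil-1}(w_{k-2})\le V_{\lceil k/2\rceil}(w_k)+3\eta\qquad(1\le k\le N).$$
Add these inequalities separately over even and odd $k$. Since $w_N=w_{N-1}=0$, we obtain
$$\Big\|\sum_{k=1}^Nh_k\Big\|\le\|w_0\|+\|w_{-1}\|\le2t_N(X)+3N\eta.\tag{3.5}$$
The definition of $u_{k-1}$ gives
$$2^{1-k}(z_{k-1}-u_{k-1})=2^{-k}(z_k-u_k)+3bh_k.$$
Summing over $k$, we get
$$y-x=2^{-N}(z_N-u_N)+3b\sum_{k=1}^Nh_k.$$
The first term on the right has norm at most $1$. Thus
$$\|x-Tx\|\le2+\eta+3(1+5\eta)\big(2t_N(X)+3N\eta\big).$$
Letting $\eta\to0$ proves (3.1). □

The next theorem shows that errors at different scales can accumulate in the displacement without accumulating in (1.1).

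**Theorem 3.2.** *Let $X$ be infinite-dimensional and $q$-uniformly smooth with constant $K$. There is $c>0$, depending only on $q$ and $K$, such that*
$$\Delta_X(a)\ge c\,a\,s_N(X)\quad\forall a\in(0,1),\qquad N=\lceil\log_2(1/a)\rceil.\tag{3.6}$$

*Proof.* The space $X$ is reflexive. Fix a spreading model $E$ generated by a normalized weakly null sequence $\{u_n\}$. Inequality (2.2) passes to $E$. For disjointly supported $v,v'\in\ell_1$, we have $\|v-v'\|_E\ge\|v\|_E$, and therefore
$$\|v+v'\|_E^q\le\|v\|_E^q+K\|v'\|_E^q.\tag{3.7}$$
Adding one coordinate at a time gives
$$\|v\|_E^q\le K\sum_n|v_n|^q\le K\|v\|_1\|v\|_\infty^{q-1}.\tag{3.8}$$

*Step 1 (a mapping in the model).* Let
$$\Omega=\Big\{f\in c_0:f\ge0,\ \sum_nf_n\le1\Big\}.$$
Lemma 2.6, applied in the supremum norm, gives $\Phi:\Omega\to\Omega$ and absolute constants $L\ge1$ and $\kappa\in(0,1]$ such that $g=\Phi-I$ satisfies
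$$\|g(f)-g(f')\|_\infty\le L\|f-f'\|_\infty,\qquad\|g(f)\|_\infty\ge\kappa.$$
Clearly $\|g(f)\|_1\le2$.

Let $\varepsilon=a/A$, where $A\ge8$ will be chosen later. For $1\le j\le N$, put $r_j=2^j\varepsilon$ and $S_jf=\sum_nf_ne_{nN+j}$. The ranges of the $S_j$ are disjointly supported. Define
$$C_0=\Big\{\sum_{j=1}^Nr_jS_jf^j:f^j\in\Omega\Big\},\qquad T_0x=x+\varepsilon\sum_{j=1}^NS_jg(f^j),\tag{3.9}$$
where $x=\sum_jr_jS_jf^j$. The mapping $T_0$ replaces $f^j$ by $(1-2^{-j})f^j+2^{-j}\Phi f^j$, so it maps the convex set $C_0$ into itself. The $\ell_1$-diameter of $C_0$ is at most $2^{N+2}\varepsilon\le1$.

*Step 2 (the displacement).* Each $g(f^j)$ has a coordinate of modulus at least $\kappa$. Keeping one such coordinate for each $j$, we obtain
$$\|T_0x-x\|_E\ge\frac{\kappa\varepsilon}2\|e_1+\dots+e_N\|_E\quad\forall x\in C_0.\tag{3.10}$$

*Step 3 (the additive error).* Let $x\ne\bar x$ in $C_0$ have components $f^j$ and $\bar f^j$. Put $\delta=\|x-\bar x\|_E$ and
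$$v_j=r_jS_j(f^j-\bar f^j),\qquad h_j=\varepsilon S_j\big(g(f^j)-g(\bar f^j)\big).$$
Thus $T_0x-T_0\bar x=\sum_jv_j+\sum_jh_j$. Since $\|f^j-\bar f^j\|_\infty\le\delta/r_j$, inequality (3.8) gives
$$\|h_j\|_E\le(4K)^{1/q}\,\varepsilon\,(L\delta/r_j)^{1-1/q}.\tag{3.11}$$
This will handle the indices with $r_j\ge\delta$.

Starting from $x-\bar x$, add the vectors $h_j$ with $r_j<\delta$ one at a time. Let $w$ be the current vector just before $h_j$ is added, and put $M=\max\{\|w\|_E,\delta\}$. The $j$th component of $w$ is still $v_j$, so $\|w-v_j\|_E\le M$. The vector
$$v_j+2^jh_j=r_jS_j(\Phi f^j-\Phi\bar f^j)$$
has norm at most $2r_j$, and its support is disjoint from that of $w-v_j$. By (3.7),
$$\|w+2^jh_j\|_E\le\big(M^q+K(2r_j)^q\big)^{1/q}\le M+4Kr_j^q\delta^{1-q}.$$
Since $w+h_j=(1-2^{-j})w+2^{-j}(w+2^jh_j)$, we conclude that
$$\max\{\|w+h_j\|_E,\delta\}\le M+4K\varepsilon(r_j/\delta)^{q-1}.\tag{3.12}$$
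Sum (3.12) over the indices with $r_j<\delta$, and then add the remaining $h_j$ using (3.11). Both series are geometric. Hence
$$\|T_0x-T_0\bar x\|_E\le\|x-\bar x\|_E+A_0\varepsilon,\tag{3.13}$$
where $A_0$ depends only on $q$ and $K$. Fix $A=\max\{8,A_0+1\}$.

*Step 4 (transfer to $X$).* Let $\eta=\kappa\varepsilon/8$. We claim that, for large $n_0$, the linear mapping $Jv=\sum_nv_nu_{n_0+n}$ satisfies
$$\big|\,\|Jv\|-\|v\|_E\big|\le\eta\quad\text{whenever }\|v\|_1\le1.\tag{3.14}$$
Choose an integer $m$ with $K^{1/q}m^{1/q-1}\le\eta/4$. For fixed $m$, the limit in Lemma 2.5 is uniform on bounded sets of coefficients. So we may choose $n_0$ such that the left side of (3.14) is at most $\eta/4$ whenever $\|v\|_1\le1$ and $v$ has at most $m$ nonzero coordinates.

For a finitely supported $v$ with $\|v\|_1\le1$, write $v=v'+v''$, where $v'$ contains the coordinates of modulus greater than $1/m$. There are at most $m$ of these. The vector $v''$ lies in $B_{\ell_1}\cap m^{-1}B_{\ell_\infty}$. It is therefore a convex combination of vectors with at most $m$ nonzero coordinates, each equal to $\pm1/m$. By (3.8), $\|v''\|_E\le\eta/4$ and $\|Jv''\|\le\eta/2$. This proves (3.14) for finitely supported $v$, and the general case follows by continuity.

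Let $C$ be the closure of $J(C_0)$. It is convex and has diameter at most $1$. For each $y\in C$, choose $\sigma(y)\in C_0$ with $\|y-J\sigma(y)\|\le\eta$, and put $Ty=JT_0\sigma(y)$. By (3.13) and (3.14),
$$\|Ty-Ty'\|\le\|y-y'\|+A_0\varepsilon+4\eta\le\|y-y'\|+a.$$
By (3.10) and (3.14),
$$\|Ty-y\|\ge\frac{\kappa\varepsilon}2\|e_1+\dots+e_N\|_E-2\eta\ge\frac{\kappa a}{4A}\|e_1+\dots+e_N\|_E.$$
Taking the supremum over $E$ proves (3.6). □

We now evaluate the two bounds. In both corollaries, $0<a<1$ and $N=\lceil\log_2(1/a)\rceil$.

**Corollary 3.3.** *Let $1<p<\infty$.*

(a) *$\Delta_{\ell_p}(a)\asymp aN^{1/p}$ and $\Delta_{L_p[0,1]}(a)\asymp aN^{1/\min\{p,2\}}$. The upper estimates hold for every equivalent norm. The lower estimates hold for every equivalent norm that is $q$-uniformly smooth for some $q>1$.*

(b) *If $X\ne\{0\}$ and $\sup_nt_n(X)<\infty$, then $\Delta_X(a)\asymp a$. This applies to $c_0$ with any equivalent norm. For the usual norm, $\Delta_{c_0}(a)\le8a$.*

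*Proof.* The upper estimates follow from Theorem 3.1 and Lemma 2.1.

If a reflexive space contains an isomorphic copy of $\ell_r$, then $s_n\ge cn^{1/r}$ for some $c>0$. Since $L_p[0,1]$ contains both $\ell_p$ and $\ell_2$, Theorem 3.2 completes the proof of (a).

For (b), take a segment isometric to $[0,a]$. Send $[0,a/2)$ to $a$ and $[a/2,a]$ to $0$. This mapping shows that $\Delta_X(a)\ge a/2$. □

**Corollary 3.4.** *Let $X$ be $q$-uniformly smooth. If $X$ is infinite-dimensional, there are $r<\infty$ and $c,c'>0$ such that*
$$c\,aN^{1/r}\le\Delta_X(a)\le c'aN^{1/q}.$$
*Consequently, $\Delta_X(a)=O(a)$ as $a\to0$ if and only if $X$ is finite-dimensional.*

*Proof.* A uniformly smooth space has some finite cotype $r$ (see [15, 18]). Its spreading models inherit the cotype inequality, and changes of sign alter their norms by at most a factor of $2$. Thus $s_n(X)\ge c''n^{1/r}$ for some $c''>0$. Apply Theorems 3.1 and 3.2 and Lemma 2.1. □

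## 4. Applications

We first give a counterpart of Theorem 1.1 in arbitrary dimension and apply it to the setting of [4].

**Theorem 4.1.** *Let $C$ be a nonempty convex subset of a real Banach space $X$, possibly unbounded. If $T:C\to C$ is $a$-roughly $k$-contractive, with $a>0$, then (3.1) holds with $N=\lceil\log_2(2/(1-k))\rceil$.*

*Proof.* Fix $x_0\in C$. Let $C_0$ be the intersection of $C$ with the closed ball about $x_0$ of radius $(\|x_0-Tx_0\|+a)/(1-k)$. By (1.2), $T(C_0)\subset C_0$.

The convex sets $C_{n+1}=\operatorname{conv}T(C_n)$ are decreasing and invariant, and $\operatorname{diam}C_{n+1}\le k\operatorname{diam}C_n+a$. For large $n$, therefore, $\operatorname{diam}C_n\le2a/(1-k)\le2^Na$. Apply Theorem 3.1 on $C_n$. □

Let $\{T_n\}$ be a sequence of nearly nonexpansive self-mappings of $C$, with $a_n>0$. Let $f:C\to C$ be a $\rho$-contraction and $\alpha_n\in(0,1)$. Theorem 4.1 gives points $x_n\in C$ such that
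$$\|x_n-\alpha_nf(x_n)-(1-\alpha_n)T_nx_n\|\le\big(3+6t_{N_n}(X)\big)a_n,\qquad N_n=\Big\lceil\log_2\frac2{(1-\rho)\alpha_n}\Big\rceil.$$
Thus the implicit viscosity equation can be solved with residual $O(a_n\log^{1/p}(2/\alpha_n))$ in $\ell_p$ and $O(a_n)$ in $c_0$, in place of $O(a_n/\alpha_n)$. The theorem applies in the same way to the step mappings of (1.3). These estimates concern residuals; they do not weaken the hypotheses for convergence in [4].

Theorem 3.1 uses Brouwer's theorem, so it is natural to ask what iteration alone can achieve. Call $x_0,x_1,\dots$ a *Mann-type sequence* for $T$ if
$$x_{i+1}\in\operatorname{conv}\{x_0,Tx_0,\dots,Tx_i\}\quad\forall i.$$
The coefficients may depend on $T$ in any way.

Fix $N\ge1$. For $u\in C$, we define finite lists $L_k(u)$ of points of $C$ recursively, writing $m_k(u)$ for the average of $Tx$ over $x\in L_k(u)$. The list $L_0(u)$ consists of $u$ alone. For $k\ge1$, compute
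$$z_0=u,\qquad u_i=\frac{u+z_i}2,\qquad z_{i+1}=m_{k-1}(u_i)\quad(0\le i<2N),\tag{4.1}$$
and let $L_k(u)$ be the concatenation of $L_{k-1}(u_N),\dots,L_{k-1}(u_{2N-1})$. Computing $L_N(u)$ and its images takes $(2N)^N$ evaluations of $T$, at points that form a Mann-type sequence.

**Theorem 4.2.** *Under the assumptions of Theorem 3.1, suppose that $X$ satisfies (2.2). Then, for every $u\in C$,*
$$\min_{x\in L_N(u)}\|x-Tx\|\le16(KN)^{1/q}a.$$

*Proof. Step 1 (the spread of a list).* Put $d_k=(2^{k+1}-1)a$. We claim that
$$\|Tx-Tx'\|\le\|u-u'\|+d_k\quad\forall u,u'\in C,\ x\in L_k(u),\ x'\in L_k(u').\tag{4.2}$$
For $k=0$ this is (1.1). Assume it for $k-1$, run (4.1) from $u$ and from $u'$, and let
$$c_n=\max_{n\le i,j\le2N}\|z_i-z'_j\|-\|u-u'\|.$$
Then $c_0\le2^Na$ and $c_{n+1}\le c_n/2+d_{k-1}$, so $c_N\le a+2d_{k-1}=d_k$. For $x,x'$ as in (4.2), the induction hypothesis gives
$$\|Tx-Tx'\|\le\|u-u'\|+c_N/2+d_{k-1}\le\|u-u'\|+d_k.$$
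This proves the claim. Taking $u'=u$ also shows that $z_N,\dots,z_{2N}$ are within $d_k$ of one another.

*Step 2 (increments).* Put $R_k(u)=2^{-k}(m_k(u)-u)$. Then $R_0(u)=Tu-u$ and $\|R_N(u)\|\le a$. For $N\le i<2N$,
$$h_i:=R_{k-1}(u_i)-R_k(u)=2^{-k}\big[(z_{i+1}-m_k(u))+(z_{i+1}-z_i)\big].$$
Since $m_k(u)$ is the average of $z_{N+1},\dots,z_{2N}$, Step 1 gives
$$\|h_i\|\le4a,\qquad\Big\|\frac1N\sum_{i=N}^{2N-1}h_i\Big\|=\frac{\|z_{2N}-z_N\|}{2^kN}\le\frac{2a}N.$$

*Step 3 (descent).* Let $\varphi$ norm $R_k(u)$. Some $i$ satisfies $\varphi(h_i)\le2a/N$, and for this index (2.3) gives
$$\|R_{k-1}(u_i)\|^q\le\|R_k(u)\|^q+\frac{2qa}N\|R_k(u)\|^{q-1}+K(4a)^q.$$
Make such a choice successively for $k=N,\dots,1$, ending at a point $x\in L_N(u)$. If $M$ is the largest of the norms $\|R_k\|$ encountered, then $\|Tx-x\|\le M$ and
$$M^q\le a^q+2qaM^{q-1}+KN(4a)^q.$$
Either $M\le4qa$, or $M^q\le2a^q(1+4^qKN)$. In both cases $M\le16(KN)^{1/q}a$. □

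## 5. Example

The following example limits what any Mann-type scheme can guarantee.

**Example 5.1.** Let $1<p\le2$, and suppose that $X$ contains almost isometric copies of $\ell_p^d$ for every $d$. For $p=2$, Dvoretzky's theorem (see [18]) says that every infinite-dimensional Banach space has this property. Fix $a\in(0,1)$ and $n\in\mathbb N$, and put $N=\lceil\log_2(1/a)\rceil$.

We construct a compact convex set $C\subset X$ of diameter at most $1$, containing $0$, and an $a$-nonexpansive mapping $T:C\to C$ such that every Mann-type sequence starting at $0$ satisfies
$$\min_{0\le i\le n}\|x_i-Tx_i\|\ge c_p\,aN^{1/p},\tag{5.1}$$
where $c_p>0$ depends only on $p$.

Take $C_0$, $T_0$, and $\varepsilon$ from (3.9), with $E=\ell_p$ and $q=p$. The set $C_0$ is closed in $\ell_p$ by Fatou's lemma, and $T_0$ is uniformly continuous by (3.11). Hence
$$D_0=\{0\},\qquad D_{i+1}=\overline{\operatorname{conv}}\big(D_i\cup T_0(D_i)\big)$$
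are compact subsets of $C_0$. The projection $Q_d$ onto the first $d$ coordinates maps $C_0$ into itself. So $T^{(d)}=Q_dT_0$ maps $Q_dC_0$ into itself, and it satisfies (3.13).

Let $\theta_i(d)$ be the supremum of $\operatorname{dist}(x_i,D_i)$ over all Mann-type sequences for $T^{(d)}$ starting at $0$. For $y\in D_i$,
$$\|T^{(d)}x_i-T_0y\|_p\le\|T_0x_i-T_0y\|_p+\|(I-Q_d)T_0y\|_p.$$
The last term tends to $0$ uniformly on $D_i$ as $d\to\infty$. Uniform continuity and induction on $i$ therefore give $\theta_i(d)\to0$. They also show that $\|T^{(d)}x_i-T_0x_i\|_p\to0$ uniformly over these sequences. By (3.10), for large $d$ all of them satisfy
$$\|T^{(d)}x_i-x_i\|_p\ge\frac{\kappa\varepsilon}4N^{1/p}\qquad(0\le i\le n).$$

Choose a linear mapping $J:\ell_p^d\to X$ with $(1-\varepsilon)\|v\|_p\le\|Jv\|\le\|v\|_p$. Put $C=J(Q_dC_0)$ and $T=JT^{(d)}J^{-1}$. Since $C_0$ has diameter at most $1$, the additive error of $T$ is at most $(A_0+1)\varepsilon\le a$. The mapping $J$ preserves convex combinations, so (5.1) holds with $c_p=\kappa/(8A)$.

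Theorem 4.2 and Example 5.1 together give the following result.

**Corollary 5.2.** *Let $X=\ell_p$ or $X=L_p[0,1]$, where $1<p<\infty$, and let $0<a<1$ and $N=\lceil\log_2(1/a)\rceil$. Consider $a$-nonexpansive self-mappings of convex sets of diameter at most $1$ in $X$. The smallest residual that Mann-type schemes can guarantee from an arbitrary starting point, in a number of steps depending only on $a$ and $p$, has order $aN^{1/\min\{p,2\}}$.*

In $\ell_p$ with $p>2$, this exceeds $\Delta_{\ell_p}(a)\asymp aN^{1/p}$ by a factor that is unbounded as $a\to0$. For small $a$, no such scheme can therefore guarantee the residual whose existence is proved in Theorem 3.1.
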